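\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{When Ill-Posedness Helps: Minimax Sup-Norm Exponents for Structural Functions and Elasticities in a Periodic Simultaneous Equations Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Inverse demand and supply systems and transformation models take the form $h_0(X)=W+\xi$ with $\E[\xi|W]=0$, where $h_0$ is an invertible map of $\R^d$. They are commonly treated as nonparametric instrumental variable regressions, for which the best sup-norm rate is logarithmic under severe ill-posedness. We show that the rate is polynomial when the usual two-sided link condition is placed on the law of the instruments and shocks. We assume that $h_0(x)-x$ is periodic with H\"older smoothness $p>\max\{1,d/2\}$, together with regularity conditions on densities, tails and instruments. If conditioning on $W$ damps frequency $k$ of the index $W+\xi$ by $\exp(-c|k|^\varsigma)$ and $d\ge2$, the minimax sup-norm rate for $\partial^ah_0$, $|a|<p$, is
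\[
 (\log n/n)^{\frac{p-|a|}{2p+d}}+n^{-\theta+o(1)},\qquad \theta=\tfrac12\big(1-2^{-\max\{1,\varsigma\}}\big).
\]
The exponent $\theta$ is nondecreasing in the severity $\varsigma$ and equals $3/8$ for Gaussian decay. When the first term dominates, derivatives are estimated as fast as in regression without endogeneity. We also find the exact rate under mild ill-posedness of order above $\max\{p+d/2,d+2\}$, and a polynomial upper bound without periodicity under a source condition. The estimators take the constants of the model class as known.

\medskip\noindent\textbf{Keywords:} Nonparametric instrumental variables, simultaneous equations, inverse demand, elasticities, severe ill-posedness, minimax sup-norm rates.
\end{abstract}

\section{Introduction}

Many structural models map a vector of latent indices one-to-one into observed outcomes. Inverting the map gives
\begin{equation}\label{eq:model}
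 h_0(X)=D:=W+\xi,\qquad \E[\xi|W]=0,
\end{equation}
where $X\in\R^d$ is endogenous, $W\in\R^d$ is a vector of observed shifters, $\xi$ is a vector of unobserved shocks, and $h_0$ is unknown. In the demand and supply model of \citet{BH14}, $X$ collects market shares and prices, $W$ collects demand and cost shifters, and price elasticities are functions of the Jacobian of $h_0$. \citet{Compiani} estimates the demand equations of this model by sieves. Apart from fixed effects and a scale factor, the extensive margin equation of \citet{AAG} is a scalar example.

Model (\ref{eq:model}) is a nonparametric instrumental variables (NPIV) model whose dependent variable is itself an instrument. \citet[hereafter CCK]{CCK}, who cite differentiated product demand as a leading application, construct data-driven sieve NPIV estimators that attain the minimax sup-norm rates of \citet{CC18}. These rates deteriorate as the problem becomes more ill-posed. In the severely ill-posed case, which arises with Gaussian shocks, they are powers of $\log n$. This suggests that elasticities in (\ref{eq:model}) can hardly be learned nonparametrically.

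The lower bounds behind those rates hold the law of $(X,W)$ fixed and vary $h_0$. That cannot be done in (\ref{eq:model}), where the law of $(X,W)$ is the whole data distribution. The two primitives that vary freely are $h_0$ and the law of $(D,W)$. We therefore place the H\"older condition on the first primitive and the link condition, which sets the degree of ill-posedness, on the second. We then ask for the minimax rate.

\paragraph{The Methods and their Implications.}
Our main results assume that $h_0(x)-x$ is periodic, which removes boundary effects, with H\"older smoothness $p>\max\{1,d/2\}$. They also assume that conditioning on $W$ damps frequency $k$ of a function of $D$ by a factor of exact order $1/\tau(|k|)$, along with the regularity conditions of Section~\ref{sec:assumptions}. Let
\[
 \rho_{n,a}=(\log n/n)^{\frac{p-|a|}{2p+d}}
\]
be the optimal sup-norm rate for the derivative $\partial^a$ of a regression function \citep{Stone}. For $d\ge2$ and $|a|<p$ we obtain the minimax rates in the last column below. The first row requires $\varsigma>\max\{p+d/2,d+2\}$.

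\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}\hline\hline
$\tau(r)$ & Usual NPIV rate & Rate in model (\ref{eq:model})\\ \hline
$(1+r)^\varsigma$ & $(\log n/n)^{\frac{p-|a|}{2(p+\varsigma)+d}}$ & $\rho_{n,a}+(\log n/n)^{\frac14-\frac{d+2|a|}{8\varsigma}}$\\
$\exp(cr^\varsigma)$, $\varsigma\le1$ & $(\log n)^{-(p-|a|)/\varsigma}$ & $\rho_{n,a}+n^{-1/4+o(1)}$\\
$\exp(cr^\varsigma)$, $\varsigma>1$ & $(\log n)^{-(p-|a|)/\varsigma}$ & $\rho_{n,a}+n^{-(1-2^{-\varsigma})/2+o(1)}$\\ \hline
\end{tabular}
\end{center}

The two formulas in the first row agree at $\varsigma=p+d/2$. Beyond that point the exponent of the second term rises with the degree of ill-posedness, first towards $1/4$ and then towards $1/2$. For one product with demand and supply ($d=2$), $p=3$ and Gaussian decay, the rate for first derivatives is $(\log n/n)^{1/4}$ in place of $1/\log n$.

The reason is that ill-posedness supplies additional moment restrictions. Write $e_l(y)=\exp(2\pi i\,l\cdot y)$. The link condition says that $\E[e_l(D)|W]$ is nearly zero when $|l|$ is large. If a candidate for $h_0$ produces the wrong index $D+\phi(D)$, then
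\[
 e_l(D+\phi(D))\approx e_l(D)+2\pi i\,e_l(D)\,l\cdot\phi(D).
\]
Multiplication by $e_l$ moves frequency $k$ of the error $\phi$ to frequency $k+l$. For a suitable $l$ this is a low frequency, which the instruments detect. So the restriction $\E[\xi|W]=0$ controls the low frequencies of the error, and the new restrictions control the high ones. The hardest frequencies lie in between, and they determine the exponent.

\paragraph{Related Literature and Theoretical Contributions.}
The NPIV model is studied by \citet{NP}. Minimax rates are due to \citet{HH} and \citet{CR} in $L^2$ and to \citet{CC18} in sup-norm. \citet{Meunier} and \citet{Kim} treat kernel and neural network estimators. In all of these the smoothness of $h_0$, or a source condition, is specified separately from the link condition, and greater ill-posedness slows the rate. Our results concern a different class of distributions and do not contradict theirs.

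Polynomial $L^2$ rates under a source condition are classical \citep{DFFR}, and \citet{FF} and \citet{FS} apply that approach to transformation models. The exponent $1/4$ is the one associated with a source condition of order one, and Section~\ref{sec:ext} uses that argument. To our knowledge the lower bounds, the exponents above $1/4$, and the sup-norm rates for derivatives of a finitely smooth $h_0$ are new.

When $\xi$ is fully independent of $W$, polynomial rates are known: see \citet{Horowitz} for transformation models and \citet{Matzkin} for systems, and \citet{BH18} for identification. We do not assume independence.

Three of our devices have precedents. Using the conditional law of an auxiliary variable to undo an unknown invertible map is the idea behind nonlinear independent component analysis \citep{HST}. Our treatment of the estimated coordinates follows the cross-fitted series arguments of \citet{NR}. Moving unresolved frequencies into the visible band by modulation is the principle of structured illumination microscopy \citep{Gustafsson}.

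\paragraph{Outline.}
Section~\ref{sec:proc} describes the estimators and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:ext} drops periodicity and Section~\ref{sec:concl} concludes. Appendix~\ref{ax:spaces} collects facts on function classes. Appendix~\ref{ax:proofs} contains the proofs.

\paragraph{Notation.}
Periodic means $\Z^d$-periodic, $x^\circ\in[0,1)^d$ is the fractional part of $x$, and $\id$ is the identity map. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product on the unit cube, and $|\cdot|$ for Euclidean and spectral norms. For a multi-index $a$, $|a|$ is its order. Let $P_L$ be the projection onto the span of $\{e_k:k\in\Z^d,|k|\le L\}$, and let $\psi^L$ be the vector of real orthonormal trigonometric functions with that span. The H\"older space $C^p$ consists of functions whose derivatives of order $\lceil p\rceil-1$ are H\"older with exponent $p-\lceil p\rceil+1$, and $\|\cdot\|_{C^0}=\|\cdot\|_\infty$. The Sobolev norm is $\|g\|_{H^s}^2=\sum_k(1+|k|)^{2s}|\langle g,e_k\rangle|^2$. Sample means are written $\E_n$, $A^-$ is the Moore--Penrose inverse, and $\delta_n=\sqrt{\log n/n}$.

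\section{Procedures}\label{sec:proc}

We split an IID sample on $(X,W)$ into two parts. To simplify notation each part has size $n$, which affects only constants.

\subsection{Review: The Degree of Ill-Posedness}

Let $W$ take values in $[0,1)^d$ and let $h_0-\id$ be periodic. For periodic $g$ define
\[
 Tg(w)=\E[g(D)|W=w],\qquad \|g\|_\pm^2=\sum_{k\in\Z^d}\tau(|k|)^{\pm2}|\langle g,e_k\rangle|^2 .
\]
The operator $T$ depends on the law of $(W,\xi)$ and not on $h_0$. The link condition is $\|Tg\|\asymp\|g\|_-$. We consider two regimes:
\begin{align*}
 \text{mild:}\quad&\tau(r)=(1+r)^\varsigma, &&\varsigma>\max\{p+d/2,\,d+2\};\\
 \text{severe:}\quad&\tau(r)=\exp(c_\tau r^\varsigma), &&c_\tau,\varsigma>0 .
\end{align*}
In the mild regime put $s=\varsigma$. In the severe regime $s>p+4d+4$ is a large tuning constant, and we put
\[
 \beta=2^{\max\{1,\varsigma\}},\qquad \theta=\tfrac12(1-1/\beta).
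\]

\subsection{Problems with a Fixed Sieve}

Let $\Psi_J$ be any $J$-dimensional space of periodic functions, $J\ge2$, and let $\tau_J$ be its sieve measure of ill-posedness, the supremum over $\Psi_J$ of the ratio of the $L^2$ norms of $g(X)$ and $\E[g(X)|W]$. The space $\{g\circ h_0^{-1}:g\in\Psi_J\}$ contains a nonzero function orthogonal to all $e_k$ with $|k|\le cJ^{1/d}$. Hence $\tau_J\gtrsim\tau(cJ^{1/d})$ under the assumptions below.

In the severe regime, any sieve with $\tau_J\le n$ therefore has $J\lesssim(\log n)^{d/\varsigma}$. No fixed space of that dimension approximates a H\"older ball with sup-norm error of smaller order than $(\log n)^{-p/\varsigma}$. Tuning $J$ within this range cannot give a polynomial rate. We let the data choose the coordinates instead.

\subsection{Procedure 1: Data-driven Coordinates}

For a function $q$ of the instruments, consider the reverse regression
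\[
 m_q(x)=\E[q(W)|X^\circ=x^\circ].
\]
Estimating $m_q$ involves no inverse problem. The link condition implies that $m_q$ is a very smooth function of $h_0(x)$, so $m_q$ carries all the roughness of $h_0$. We use the complex arguments of $d$ such regressions as new coordinates.

Let $\mathcal Q$ be a finite set of $d$-tuples $(q_1,\ldots,q_d)$ of complex trigonometric polynomials. The set $\mathcal Q$ and the constants $C_0,C_1,C_2$ below depend only on $(d,p,\tau,s)$ and on the constant $M$ of Section~\ref{sec:assumptions}. They are specified in Appendix~\ref{ax:proofs}.

\bigskip
\centerline{\underline{\bf Procedure 1: Coordinates (first sample)}}
\begin{enumerate}
\item For each tuple in $\mathcal Q$ and each $j$, regress $q_j(W)$ on $X^\circ$ by least squares, using polynomials of degree $\lceil p\rceil-1$ on each cell of a partition into cubes of side $b$. Let $\tilde m_j$ be the fit with $b\asymp\delta_n^{1/d}$, extended periodically. Let $\hat m_j$ be a periodic function of $C^p$ norm at most $C_0$ that is closest in sup-norm to the fit with $b\asymp\delta_n^{2/(2p+d)}$.
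\item If $\min_j\inf_x|\hat m_j(x)|\ge1/(4M)$, let $2\pi\hat\Gamma_j$ be the continuous branch of $\arg\hat m_j$ on $\R^d$ with $\hat\Gamma_j(0)\in[0,1)$. Select the first such tuple for which $\hat\Gamma-\id$ is periodic and $\sup_x|\nabla\hat\Gamma(x)^{-1}|\le2M$.
\item With $\mathrm{Arg}$ the principal argument, put $\tilde\Gamma_j=\hat\Gamma_j+\mathrm{Arg}(\tilde m_j/\hat m_j)/(2\pi)$.
\end{enumerate}
If no tuple is selected or a step is undefined, we report $\hat h=\id$.

\subsection{Procedure 2: Recovering the Structural Function}

It remains to estimate the smooth map from the new coordinates to $D$. In the second sample let $\tilde U=\tilde\Gamma(X)$.

\bigskip
\centerline{\underline{\bf Procedure 2: Mild regime (second sample)}}
\begin{enumerate}
\item[4.] Put $\lambda=\delta_n^{-1/(2\varsigma)}$, $L=C_1\lambda$ and $\hat S=\E_n[\psi^L(W)\psi^\lambda(\tilde U)']$. For $j=1,\ldots,d$ let
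\[
 \hat F_j(u)=u_j+\psi^\lambda(u)'\hat S^-\,\E_n[\psi^L(W)(W_j-\tilde U_j)].
\]
Report $\hat h=\hat F\circ\hat\Gamma$.
\end{enumerate}

\centerline{\underline{\bf Procedure 2$'$: Severe regime (second sample)}}
\begin{enumerate}
\item[4$'$.] Put $L=n^{1/s}$. Over the maps $F$ with $F-\id$ periodic and $\|F-\id\|_{H^s}\le C_2$, let $\hat F$ minimize
\[
 Q_n(F)=\max\Big\{\big|\E_n[\psi^L(W)(F(\tilde U)-W)']\big|,\ \max_{|l|\le L}\Big(\big|\E_n[\psi^L(W)e_l(F(\tilde U))]\big|-\frac{M^2}{\tau(|l|)}\Big)\Big\}.
\]
Report $\hat h=\hat F\circ\hat\Gamma$.
\end{enumerate}

Procedure 2 is a sieve IV estimator in the new coordinates. Procedure 2$'$ also imposes the moment inequalities that ill-posedness supplies.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}\label{sec:assumptions}

Fix $p>\max\{1,d/2\}$, a constant $M\ge1$, and a function $\tau$ from one of the two regimes. Let $\omega(L)=L^{-\varsigma}$ in the mild regime and $\omega(L)=L^{-\log L}$ in the severe regime.

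\begin{assumption}\label{a:h}
$h_0-\id$ is periodic, $\|h_0-\id\|_{C^p}\le M$, and $\sup_x|\nabla h_0(x)^{-1}|\le M$.
\end{assumption}

\begin{assumption}\label{a:data}
(i) The density $f_W$ of $W$ and the density $f$ of $D^\circ$ lie between $1/M$ and $M$ on $[0,1)^d$; (ii) $\E[\xi|W]=0$ and $\E[\exp(|\xi|/M)|W]\le2$.
\end{assumption}

\begin{assumption}\label{a:link}
For all periodic $g\in L^2$: (i) $M^{-1}\|g\|_-\le\|Tg\|\le M\|g\|_-$; (ii) $\|Tg-P_LTg\|\le M\omega(L)\|g\|$ for all $L\ge1$.
\end{assumption}

Let $\PP$ be the set of laws of $(X,W)$ generated by (\ref{eq:model}) under Assumptions \ref{a:h}--\ref{a:link}.

Assumption~\ref{a:h} makes $h_0$ a diffeomorphism of $\R^d$ and of the torus. Assumption~\ref{a:link}(i) combines the link and reverse link conditions of \citet{CR}. Its two halves play the roles of the growth condition on $\tau_J$ and the $L^2$ stability condition in CCK. Assumption~\ref{a:link}(ii) says that a trigonometric instrument basis is adequate.

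If $\xi\sim N(0,\sigma^2I)$ is independent of $W$, Assumption~\ref{a:link} holds with $\varsigma=2$ and $c_\tau=2\pi^2\sigma^2$. Independent shocks with characteristic function $(1+|u|^2)^{-\varsigma/2}$ give the mild regime. Dependence is allowed. For example, let $\xi$ be centered normal with variance $2\sigma^2I$ with probability $v(W)$, and with variance $\sigma^2I$ otherwise, where $v$ is a trigonometric polynomial with values in $[0,1/3]$. Then $T=(1-v)T_\sigma+vT_\sigma^2$, where $T_\sigma$ is Gaussian convolution, and Assumption~\ref{a:link} again holds with $\varsigma=2$.

\subsection{Main Results: Estimation in Sup-norm}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{a:h}--\ref{a:link} hold with $d\ge1$ and $p>\max\{1,d/2\}$, and let $0\le|a|<p$.
\begin{enumerate}
\item[(i)] In the mild regime, with $\varsigma>\max\{p+d/2,d+2\}$, there is a constant $C$ such that
\[
 \sup_{P\in\PP}P\bigg(\|\partial^a\hat h-\partial^ah_0\|_\infty>C\Big[\rho_{n,a}+\Big(\frac{\log n}{n}\Big)^{\frac{\varsigma-d/2-|a|}{4\varsigma}}\Big]\bigg)\to0 .
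\]
\item[(ii)] In the severe regime, for every $\varepsilon>0$ and every sufficiently large $s$ there is a constant $C$ such that
\[
 \sup_{P\in\PP}P\Big(\|\partial^a\hat h-\partial^ah_0\|_\infty>C\big[\rho_{n,a}+n^{-\theta+\varepsilon}\big]\Big)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
One estimator serves for $h_0$ and all its derivatives of order below $p$. First derivatives converge at the regression rate $\rho_{n,a}$ throughout the severe regime if $p<2+d/2$, and under Gaussian decay if $p<4+3d/2$. The bound for $|a|=1$ passes to any elasticity that is a Lipschitz function of $\nabla h_0(x)$.
\end{remark}

\begin{remark}\label{rem:mismatch}
A polynomial rate does not require the two halves of the link condition to match. Suppose that in the severe regime the upper inequality of Assumption~\ref{a:link}(i) holds only with some $c'\in(0,c_\tau)$ in place of $c_\tau$, and use $c'$ in $Q_n$. Then part (ii) holds with $\theta$ replaced by $c'/(2c_\tau+2c')$. See the end of Appendix~\ref{ax:upper}.
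\end{remark}

\subsection{Main Results: Lower Bounds}

\begin{theorem}\label{th:lower}
Let $d\ge2$, $p>d/2$ and $0\le|a|<p$, and let $M$ be sufficiently large given $(d,p,\tau)$. Put
\[
 r_n=\begin{cases}\rho_{n,a}+(\log n/n)^{\frac{\varsigma-d/2-|a|}{4\varsigma}}&\text{in the mild regime, with }\varsigma>\max\{p+d/2,d+2\},\\
 \rho_{n,a}+n^{-\theta-\varepsilon}&\text{in the severe regime, for any fixed }\varepsilon>0.\end{cases}
\]
There is a constant $c>0$ such that
\[
 \liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{P\in\PP}P\big(\|\hat g-\partial^ah_0\|_\infty\ge c\,r_n\big)\ge\tfrac12,
\]
where the infimum is over all estimators.
\end{theorem}

The two theorems match up to a constant in the mild regime, and in the severe regime whenever $(p-|a|)/(2p+d)<\theta$. In the remaining cases they determine the exponent.

\begin{remark}
The classes $\PP$ for different $\varsigma$ are not nested. Raising $\varsigma$ weakens the lower link inequality and strengthens the upper one. The theorems show that, in the range considered, the second effect is at least as large as the first.
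\end{remark}

\begin{remark}
The constant in Theorem~\ref{th:upper} does not depend on $P$. The band centered at $\partial^a\hat h$ with the stated radius is therefore an honest, though conservative, uniform confidence band over $\PP$. Applying Theorem~\ref{th:lower} to the center of a band shows that, for $d\ge2$, no band with uniform asymptotic coverage above $1/2$ has width $o_p(r_n)$ uniformly over $\PP$.
\end{remark}

\section{Extensions}\label{sec:ext}

Polynomial rates do not depend on periodicity. Nor do they require a moment restriction for every equation, so the supply side of a demand model can be left unspecified. Let $D=H(X)$ be the vector of latent indices and let the target $h_0$ be the first coordinate of $H$. Suppose $\E[Y-h_0(X)|W]=0$ for an observed scalar $Y$, such as a demand shifter included in $W$.

\begin{assumption}\label{a:ext}
For constants $M$ and $(M_s)_{s\ge1}$:
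(i) $X\in[0,1]^d$ and $W\in[0,1]^{d_w}$ have marginal densities between $1/M$ and $M$ and joint density at most $M$, and $|Y|\le M$;
(ii) $\|H\|_{C^p}\le M$ and $|H(x)-H(x')|\ge|x-x'|/M$;
(iii) for all integers $s\ge1$ and all $q$ and $g$, the function $\E[q(W)|D=\cdot\,]$ has an extension to $\R^d$ of $C^s$ norm at most $M_s\|q\|$, and $\E[g(D)|W=\cdot\,]$ has $C^s$ norm at most $M_s\E[g(D)^2]^{1/2}$;
(iv) $D_1=\E[q_0(W)|D]$ for some $q_0$ with $\|q_0\|\le M$.
\end{assumption}

Part (iii) holds if $(D,W)$ has a positive $C^\infty$ density on a product of closed cubes. Part (iv) is a source condition. It holds, for instance, if $\E[W|D]$ is an affine function of $D$ of rank $d$. Both parts restrict only the law of $(D,W)$, so they do not make $h_0$ smoother than $C^p$.

\begin{theorem}\label{th:ext}
Let $p>\max\{1,d/2\}$ and $\varepsilon>0$. There are an estimator $\hat h$ and a constant $C$ such that, for $0\le|a|<p$ and uniformly over the laws satisfying Assumption~\ref{a:ext},
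\[
 P\Big(\|\partial^a\hat h-\partial^ah_0\|_\infty>C\big[\rho_{n,a}+n^{-1/4+\varepsilon}\big]\Big)\to0 .
\]
\end{theorem}

We do not claim that this bound is sharp.

\section{Conclusion}\label{sec:concl}

In a periodic simultaneous equations model with a two-sided link condition on the latent indices, severe ill-posedness is compatible with polynomial sup-norm rates for the structural function and its derivatives. For $d\ge2$ we have determined the minimax exponent, which is nondecreasing in the severity of the problem.

Several questions remain. Our procedures do not adapt to $p$ or $\tau$, and Procedure 2$'$ requires a nonconvex minimization whose computation we have not studied. Our lower bounds use volume-preserving perturbations and so do not cover $d=1$. It would also be useful to know the sharp exponent without periodicity.

\appendix

\section{Function Classes}\label{ax:spaces}

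We use the following standard facts. If $r>d/2$, then $H^r$ is an algebra, and its elements are bounded multipliers of $H^{r'}$ for $0\le r'\le r$. If $v$ is bounded in $H^r$ and $|v|$ is bounded away from zero, then $1/v$ is bounded in $H^r$. We have $H^s\subset C^t$ for $s>t+d/2$. For $t\ge1$, composition preserves boundedness in $C^t$. For integers $0\le j<p$ and $0\le j<s-d/2$ respectively,
\begin{equation}\label{eq:interp}
 \|v\|_{C^j}\lesssim\|v\|_\infty^{1-j/p}\|v\|_{C^p}^{j/p},\qquad
 \|v\|_{C^j}\lesssim\|v\|^{1-(j+d/2)/s}\|v\|_{H^s}^{(j+d/2)/s}.
\end{equation}

Call a map $G$ \emph{$s$-regular} if $G-\id$ is periodic and both $\|G-\id\|_{H^s}$ and $\sup|(\nabla G)^{-1}|$ are bounded by a given constant. The next lemma is well known; see \citet{IKT}. We include the short proof.

\begin{lemma}\label{l:diffeo}
Let $s>d/2+1$ and let $G$ be $s$-regular. Then composition with $G$ and with $G^{-1}$ is bounded on $H^s$, and $G^{-1}$ is $s$-regular. All bounds are uniform in $G$.
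\end{lemma}

\begin{proof}
The map $G$ is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism, and it is bi-Lipschitz. So both compositions are bounded on $L^2$ and $H^1$, and by interpolation on $H^r$ for $0\le r\le1$. Both $\nabla G$ and $(\nabla G)^{-1}$ are bounded in the algebra $H^{s-1}$. The identities
\[
 \nabla(v\circ G)=(\nabla v\circ G)\nabla G,\qquad \nabla(v\circ G^{-1})=\big(\nabla v\,(\nabla G)^{-1}\big)\circ G^{-1}
\]
show that boundedness on $H^r$, $r\le s-1$, implies boundedness on $H^{r+1}$. Finally, $G^{-1}-\id=-(G-\id)\circ G^{-1}$.
\end{proof}

\section{Technical Results and Proofs of Main Results}\label{ax:proofs}

\subsection{Notation}

Constants in $\lesssim$ and terms $o(1)$ are uniform over the model class. We write wpa1 for ``with probability tending to one, uniformly over the class''. Expectations $\E$ of estimated functions hold the estimates fixed. Let $\iota_j$ be the $j$th unit vector and put
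\[
 t=\min\{p,\,d/2+1\}>\max\{1,d/2\}.
\]
For $q\in L^2$ define the periodic function $Aq$ by
\[
 \int g\,Aq=\E[q(W)g(D)]\quad\text{for all periodic }g .
\]
Then $f=A1$ and $\E[q(W)|D^\circ]=(Aq/f)(D)$. Since $X^\circ$ and $D^\circ$ determine each other, $m_q=(Aq/f)\circ h_0$.

\subsection{Technical Results}

\begin{lemma}\label{l:range}
Let Assumptions \ref{a:h}--\ref{a:link} hold.
\begin{enumerate}
\item[(i)] $\|Aq\|_{H^s}+\|Aq/f\|_{H^s}+\|m_q\|_{C^p}\lesssim\|q\|$.
\item[(ii)] If $\|v\|_+<\infty$, then $v=Aq$ for some $q$ with $\|q\|\lesssim\|v\|_+$.
\item[(iii)] $\|Tg\|\lesssim|\E[\psi^L(W)g(D)]|+\omega(L)\|g\|$.
\item[(iv)] For each $\varepsilon_0>0$ there is a finite set of trigonometric polynomials that contains, for every $P\in\PP$ and every $j$, an element $q$ with $\|Aq-e_{\iota_j}\|_{C^1}\le\varepsilon_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The upper link inequality gives $|\int g\,Aq|=|\int qf_WTg|\le M^2\|q\|\|g\|_-$. Hence $\|Aq\|_{H^s}\lesssim\|Aq\|_+\le M^2\|q\|$. In particular $f$ and $1/f$ are bounded in $H^s$. The remaining claims follow because $H^s$ is an algebra contained in $C^p$.

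(ii) By the lower link inequality, $Tg\mapsto\int gv$ is a well-defined linear functional on the range of $T$, with norm at most $M\|v\|_+$. Extend it to $L^2$ and write its representer as $qf_W$.

(iii) Let $\Pi_L$ be the $L^2(f_W)$ projection onto the span of $\psi^L$. Then $\|\Pi_LTg\|\lesssim|\E[\psi^L(W)g(D)]|$ and $\|Tg-\Pi_LTg\|\lesssim\|Tg-P_LTg\|\lesssim\omega(L)\|g\|$.

(iv) By (ii), choose $q$ with $Aq=e_{\iota_j}$ and $\|q\|\lesssim1$. For every $g$,
\[
 \Big|\int g\,A(q-\Pi_Lq)\Big|=\big|\E[(q-\Pi_Lq)(W)\,(Tg-P_LTg)(W)]\big|\lesssim\omega(L)\|g\| .
\]
So $A(q-\Pi_Lq)$ tends to zero in $L^2$ as $L\to\infty$, and it is bounded in $H^s$. By (\ref{eq:interp}) its $C^1$ norm is below $\varepsilon_0/2$ for some $L$ that does not depend on $P$. The function $\Pi_Lq$ lies in a fixed finite-dimensional ball. By (i), a sufficiently fine net of that ball has the required property.
\end{proof}

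The next lemma concerns ordinary regression. It does not assume periodicity.

\begin{lemma}\label{l:reg}
Let $X$ have a density on the unit cube that is bounded away from zero and infinity. Let $|R|\lesssim n^{1/5}$ and $\E[|R|^2|X]\lesssim1$, and let $m=\E[R|X=\cdot\,]$ satisfy $\|m\|_{C^p}\lesssim1$. Let $\check m$ be the piecewise polynomial fit of Step 1 with $b^d\gtrsim\delta_n$. With probability $1-O(1/n)$:
\begin{enumerate}
\item[(i)] $\|\check m-m\|_\infty\lesssim b^p+b^{-d/2}\delta_n$;
\item[(ii)] if $b^d\asymp\delta_n$, then $|\E[v(X)(\check m-m)(X)]|\lesssim(\delta_n+Z)\|v\|_{C^t}$ for all $v\in C^t$, where the random variable $Z$ does not depend on $v$ and has second moment $O(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be an $L^2(X)$-orthonormal basis of the piecewise polynomials, each element supported on one cell, and let $\Pi$ be the corresponding projection. Each cell carries a fixed number of basis functions, each of sup-norm $O(b^{-d/2})$. Hence $\Pi$ is bounded in sup-norm, and $\|v-\Pi v\|_\infty\lesssim b^r\|v\|_{C^r}$ for $r\le p$.

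Put $\nu=b^{-d/2}\delta_n$, which tends to zero, and $\zeta=\E_n[B(X)(R-\Pi m(X))]$, which has mean zero. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ every entry of the block diagonal matrix $\E_n[BB']-I$ is $O(\nu)$ and every entry of $\zeta$ is $O(\delta_n)$. On this event, uniformly in $x$,
\[
 \check m=\Pi m+B'\,\E_n[BB']^{-1}\zeta=\Pi m+B'\zeta+O(\nu^2),\qquad B'\zeta=O(\nu).
\]
This proves (i).

For (ii), we have $\nu^2\asymp\delta_n$ and
\[
 |\E[v(m-\Pi m)]|=|\E[(v-\Pi v)(m-\Pi m)]|\lesssim b^{t+p}\|v\|_{C^t}\lesssim\delta_n\|v\|_{C^t}.
\]
The remaining term is $\Lambda(v):=\E[vB']\zeta=\E_n[(\Pi v)(R-\Pi m)]$. It is linear in $v$ and has second moment $O(\|v\|_\infty^2/n)$. Fix $t'\in(d/2,t)$ and put $Z^2=\sum_k(1+|k|)^{-2t'}|\Lambda(e_{k/2})|^2$, whose mean is $O(1/n)$. Extend $v$ to a $2\Z^d$-periodic function with comparable $C^t$ norm. Its Sobolev norm of order $t'$ is $O(\|v\|_{C^t})$, so Cauchy--Schwarz gives $|\Lambda(v)|\lesssim Z\|v\|_{C^t}$.
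\end{proof}

We now specify Procedure 1. Let $\mathcal Q$ consist of all $d$-tuples from the set in Lemma~\ref{l:range}(iv). Take $\varepsilon_0$ so small that, whenever $\|Aq_j-e_{\iota_j}\|_{C^1}\le\varepsilon_0$ for all $j$, we have $|Aq_j|\ge1/2$ and $(\arg Aq_j/2\pi)_{j\le d}$ is the identity plus a periodic map whose Jacobian has norm at most $1/4$. Let $C_0$ bound $\|m_{q_j}\|_{C^p}$ over $\mathcal Q$ and $\PP$.

\begin{lemma}\label{l:coord}
Let Assumptions \ref{a:h}--\ref{a:link} hold. Then wpa1 a tuple is selected, and there is an $s$-regular map $G$ such that $\Gamma=G\circ h_0$ and $U=\Gamma(X)=G(D)$ satisfy:
\begin{enumerate}
\item[(i)] $\|\hat\Gamma-\id\|_{C^p}\lesssim1$, $\|\hat\Gamma-\Gamma\|_\infty\lesssim\rho_{n,0}$ and $\|\tilde\Gamma-\Gamma\|_\infty^2\lesssim\delta_n$;
\item[(ii)] for all $q\in L^2$ and all functions $g$ with periodic gradient,
\[
 \big|\E[q(W)\{g(\tilde U)-g(U)\}]\big|\lesssim\delta_n\|q\|\,\|\nabla g\|_{C^t}.
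\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_j=m_{q_j}$. As $\mathcal Q$ is finite and $p>d/2$, Lemma~\ref{l:reg} shows that wpa1, for all tuples, all $j$ and all periodic $v$,
\begin{equation}\label{eq:first}
 \|\hat m_j-m_j\|_\infty\lesssim\rho_{n,0},\quad\|\tilde m_j-m_j\|_\infty^2\lesssim\delta_n,\quad|\E[v(X)(\tilde m_j-m_j)(X)]|\lesssim\delta_n\|v\|_{C^t}.
\end{equation}
By (\ref{eq:interp}), $\|\hat m_j-m_j\|_{C^1}\to0$. Consider the tuple supplied by Lemma~\ref{l:range}(iv). It has $|m_j|\ge1/(2M)$, and $(\arg m_j/2\pi)_{j\le d}$ is the identity plus a periodic map, with inverse Jacobian bounded by $4M/3$. This tuple passes the test in Step 2, so some tuple is selected.

For the selected tuple put $\Gamma_j=\hat\Gamma_j+\mathrm{Arg}(m_j/\hat m_j)/(2\pi)$. For large $n$ we have $|m_j|\ge1/(8M)$, $2\pi\Gamma_j$ is a continuous branch of $\arg m_j$, $\Gamma-\id$ is periodic and bounded, and $|(\nabla\Gamma)^{-1}|\le4M$. Let $G=\Gamma\circ h_0^{-1}$. Then $2\pi\nabla G_j=\mathrm{Im}(\nabla Aq_j/Aq_j)$. This is bounded in $H^{s-1}$ because $|Aq_j|\ge1/(8M^2)$. So $G$ is $s$-regular, and (i) follows from (\ref{eq:first}).

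For (ii), note that $g\circ\tilde\Gamma-g\circ\Gamma$ is periodic, so $q(W)$ may be replaced by $m_q(X)$. Two Taylor expansions give, uniformly in $x$,
\[
 g\circ\tilde\Gamma-g\circ\Gamma=\frac1{2\pi}\sum_j(\partial_jg\circ\Gamma)\,\mathrm{Im}\frac{\tilde m_j-m_j}{m_j}+O\big(\delta_n\|\nabla g\|_{C^1}\big).
\]
By Lemma~\ref{l:range}(i), $m_q\,(\partial_jg\circ\Gamma)$ divided by $m_j$ or by $\bar m_j$ has $C^t$ norm $O(\|q\|\|\nabla g\|_{C^t})$. Now apply the last bound in (\ref{eq:first}) and its complex conjugate.
\end{proof}

The last lemma is deterministic. It is the source of the exponent $\theta$.

\begin{lemma}\label{l:stab}
Let the lower inequality of Assumption~\ref{a:link}(i) hold in the severe regime. Fix $K\ge1$ and $s>d/2+2$. Suppose $\phi:\R^d\to\R^d$ is periodic, $\|\phi\|_{H^s}\le K$, and
\begin{equation}\label{eq:hyp}
 \|T\phi\|\le K\eta,\qquad\big\|T\big(e_l\circ(\id+\phi)\big)\big\|\le K\big(\tau(|l|)^{-1}+\eta\big)\quad\text{for all }|l|\le\eta^{-2/s}.
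\end{equation}
Then $\|\phi\|^{1+d/(2s)}\le\eta^{2\theta-o(1)}$ as $\eta\to0$.
\end{lemma}

\begin{proof}
We may assume $\|\phi\|\ge\eta$. Define $\lambda$ by $\tau(\lambda)^\beta=1/\eta$, and put $N=(2K/\|\phi\|)^{1/s}$. Then $\lambda\to\infty$, $3N\le\eta^{-2/s}$ for small $\eta$, and $\|\phi-P_N\phi\|\le\|\phi\|/2$.

\underline{Step 1: low frequencies.} The lower link inequality gives
\[
 \|P_\lambda\phi\|\le\tau(\lambda)\|\phi\|_-\lesssim\tau(\lambda)\eta=\eta^{2\theta}.
\]
In particular $\|\phi\|\lesssim\eta^{2\theta}+\lambda^{-s}\to0$.

\underline{Step 2: higher frequencies.} Let $\lambda<|k|\le N$. The Fourier coefficient of $e_l\circ(\id+\phi)$ at $k+l$ equals
\[
 \langle e^{2\pi i\,l\cdot\phi},e_k\rangle=2\pi i\,l\cdot\langle\phi,e_k\rangle+O(|l|^2\|\phi\|^2),
\]
because $k\ne0$ and $|e^{iu}-1-iu|\le u^2/2$. Every $g$ satisfies $|\langle g,e_{k+l}\rangle|\le M\tau(|k+l|)\|Tg\|$. So (\ref{eq:hyp}) gives, for $|l|\le3N$,
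\begin{equation}\label{eq:shift}
 |l\cdot\langle\phi,e_k\rangle|\lesssim\tau(|k+l|)\big(\tau(|l|)^{-1}+\eta\big)+N^2\|\phi\|^2 .
\end{equation}
If $\varsigma\le1$, let $l_0=-k$. If $\varsigma>1$, let $l_0$ be a lattice point nearest to $-(1+\lambda/|k|)k$. We apply (\ref{eq:shift}) with $l\in\{l_0,l_0+\iota_1,\ldots,l_0+\iota_d\}$. All of these have norm at most $3N$ for small $\eta$.

If $\varsigma\le1$, then $|k+l|\le1$, $|l|\ge\lambda-1$ and $\tau(\lambda)^{-1}=\eta^{2\theta}$. If $\varsigma>1$, then $|k+l|\le\lambda+O(1)$, $|l|\ge2\lambda-O(1)$, $\tau(2\lambda)^{-1}=\eta$ and $\tau(\lambda)\eta=\eta^{2\theta}$. Shifting $\lambda$ or $2\lambda$ by a bounded amount changes $\tau$ by a factor $\eta^{o(1)}$. In both cases, then, the first term on the right of (\ref{eq:shift}) is at most $\eta^{2\theta-o(1)}$. Taking the difference between $l_0+\iota_j$ and $l_0$ isolates the $j$th coordinate. Hence
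\[
 |\langle\phi,e_k\rangle|\lesssim\eta^{2\theta-o(1)}+N^2\|\phi\|^2 .
\]

\underline{Step 3.} There are $O(N^d)$ frequencies in Step 2, so
\[
 \|\phi\|\le2\|P_N\phi\|\lesssim N^{d/2}\big(\eta^{2\theta-o(1)}+N^2\|\phi\|^2\big).
\]
Substituting for $N$ gives $\|\phi\|^{1+d/(2s)}\lesssim\eta^{2\theta-o(1)}+\|\phi\|^{2-2/s}$. Since $\|\phi\|\to0$ and $2-2/s>1+d/(2s)$, the last term can be absorbed on the left.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{ax:upper}

Condition on the first sample and work on the event of Lemma~\ref{l:coord}. Let $F_0=G^{-1}$. It is $s$-regular by Lemma~\ref{l:diffeo}, and $h_0=F_0\circ\Gamma$. Write
\[
 \hat h-h_0=(\hat F-F_0)\circ\hat\Gamma+(F_0\circ\hat\Gamma-F_0\circ\Gamma).
\]
The second term is bounded in $C^p$ and is $O(\rho_{n,0})$ in sup-norm. By (\ref{eq:interp}) and the chain rule,
\begin{equation}\label{eq:reduce}
 \|\partial^a\hat h-\partial^ah_0\|_\infty\lesssim\|\hat F-F_0\|_{C^{|a|}}+\rho_{n,a}.
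\end{equation}

\underline{Part (i), step 1: the design matrix.} Here $\delta_n=\lambda^{-2\varsigma}$. The density of $U^\circ$ is bounded away from zero and infinity. By Lemmas \ref{l:diffeo} and \ref{l:range}, the map
\[
 q\mapsto\E[q(W)|U^\circ=\cdot\,]=(Aq/f)\circ F_0
\]
is bounded from $L^2$ to $H^\varsigma$, and every $g\in H^\varsigma$ is the image of some $q$ with $\|q\|\lesssim\|g\|_{H^\varsigma}$. Apply this to a real $g$ in the span of $\psi^\lambda$ with $\|g\|=1$. We get
\[
 1\lesssim\E[g(U)^2]=\E[q(W)g(U)]\lesssim\lambda^\varsigma\|T(g\circ G)\| .
\]
By Lemma~\ref{l:range}(iii), $|\E[\psi^L(W)g(U)]|\gtrsim\lambda^{-\varsigma}$ once $C_1$ is large enough.

We have $\|\nabla g\|_{C^t}\lesssim\lambda^{1+t+d/2}\le\lambda^{d+2}$. By Lemma~\ref{l:coord}(ii), replacing $U$ by $\tilde U$ changes $\E[\psi^L(W)g(U)]$ by $O(\delta_n\lambda^{d+2})=o(\lambda^{-\varsigma})$. So $S=\E[\psi^L(W)\psi^\lambda(\tilde U)']$ has smallest singular value $\gtrsim\lambda^{-\varsigma}$. Also $|g(\tilde U)-g(U)|\lesssim\lambda^{1+d/2}\delta_n^{1/2}\to0$, so $\E[\psi^\lambda(\tilde U)\psi^\lambda(\tilde U)']$ is bounded.

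The summands of $\hat S$ therefore have norm and matrix variance $O(\lambda^d)$. The matrix Bernstein inequality \citep[Theorem 1.6]{Tropp} gives $|\hat S-S|\lesssim\lambda^{d/2}\delta_n=o(\lambda^{-\varsigma})$ wpa1. For matrices of full column rank, $|\hat S^--S^-|\le2|\hat S^-||S^-||\hat S-S|$ \citep{Wedin}. Hence wpa1
\begin{equation}\label{eq:S}
 |S^-|+|\hat S^-|\lesssim\lambda^\varsigma,\qquad|\hat S^--S^-|\lesssim\lambda^{d/2}.
\end{equation}

\underline{Part (i), step 2: bias.} Let $g_0$ be the $j$th coordinate of $F_0-\id$, and let $g_\lambda=(\psi^\lambda)'c_\lambda$ be its $L^2(U)$ projection onto the span of $\psi^\lambda$. Both $\|g_0-g_\lambda\|$ and $\|g_\lambda-P_\lambda g_0\|$ are $O(\lambda^{-\varsigma})$. So $g_\lambda$ is bounded in $H^\varsigma\subset C^{t+1}$, and by (\ref{eq:interp}),
\begin{equation}\label{eq:bias}
 \|g_0-g_\lambda\|_{C^{|a|}}\lesssim\lambda^{|a|+d/2-\varsigma}.
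\end{equation}
Let $\|q\|\le1$ and $v=\E[q(W)|U^\circ=\cdot\,]$. The restriction $\E[\xi|W]=0$ and orthogonality give
\[
 \E[q(W)(W_j-U_j-g_\lambda(U))]=\E[(v-P_\lambda v)(U)\,(g_0-g_\lambda)(U)]=O(\lambda^{-2\varsigma}).
\]
Put $R=W_j-\tilde U_j-g_\lambda(\tilde U)$. Lemma~\ref{l:coord}(ii) now gives $|\E[\psi^L(W)R]|\lesssim\delta_n$.

\underline{Part (i), step 3: sampling error.} Let $\zeta=(\E_n-\E)[\psi^L(W)R]$. The estimated coefficient vector minus $c_\lambda$ equals
\[
 S^-\zeta+(\hat S^--S^-)\zeta+\hat S^-\E[\psi^L(W)R].
\]
We have $|R|\le|\xi|+O(1)$. For a unit vector $z$, the variable $z'\psi^L(W)$ has bounded second moment and sup-norm $O(\lambda^{d/2})$. By Assumption~\ref{a:data}(ii) and Bernstein's inequality, $|z'\zeta|\lesssim\delta_n$ wpa1 simultaneously over any given set of $O(n)$ unit vectors. In particular $|\zeta|\lesssim\lambda^{d/2}\delta_n$. By (\ref{eq:S}) and $\varsigma>d$, the last two terms of the display have norm $O(\lambda^\varsigma\delta_n)$.

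The trigonometric polynomial $(\psi^\lambda)'S^-\zeta$ is bounded by twice its maximum modulus on a grid of $O(\lambda^d)$ points. Since $|\psi^\lambda(u)|\lesssim\lambda^{d/2}$, that maximum is $O(\lambda^{d/2+\varsigma}\delta_n)$ wpa1. Thus $\hat F_j-\id_j-g_\lambda$ has sup-norm $O(\lambda^{d/2-\varsigma})$. It is a trigonometric polynomial of degree $\lambda$, so each derivative costs a factor $O(\lambda)$. With (\ref{eq:bias}) this gives $\|\hat F-F_0\|_{C^{|a|}}\lesssim\lambda^{|a|+d/2-\varsigma}$. Part (i) follows from (\ref{eq:reduce}), as $\lambda=(n/\log n)^{1/(4\varsigma)}$.

\underline{Part (ii), step 1: the criterion.} Choose $C_2$ so that $F_0$ lies in the ball over which $Q_n$ is minimized. Define $Q$ like $Q_n$, with $\E$ and $U$ in place of $\E_n$ and $\tilde U$. Then $Q(F_0)=0$, because $\E[\xi|W]=0$ and
\[
 |\E[\psi^L(W)e_l(D)]|\le\|f_WTe_l\|\le M^2/\tau(|l|).
\]
Put $\eta=L^{2d+2}\delta_n$, which tends to zero. We claim that $\sup_F|Q_n(F)-Q(F)|\lesssim\eta$ wpa1.

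The functions $F-\id$ and $e_l\circ F$, $|l|\le L$, are periodic, with $H^d$ norms $O(L^d)$ and $C^{d+2}$ norms $O(L^{d+2})$. For periodic $g$, Cauchy--Schwarz gives
\[
 |(\E_n-\E)[\psi^L(W)g(\tilde U)]|^2\le\|g\|_{H^d}^2\sum_k(1+|k|)^{-2d}\,|(\E_n-\E)[\psi^L(W)e_k(\tilde U)]|^2 .
\]
The sum has mean $O(L^d/n)$, and so does $|(\E_n-\E)[\psi^L(W)(\tilde U-W)']|^2$. By Markov's inequality, replacing $\E_n$ by $\E$ costs $O(L^{3d/2}\delta_n)$ wpa1. By Lemma~\ref{l:coord}(ii), replacing $\tilde U$ by $U$ costs $O(L^{d+2}\delta_n)$. This proves the claim. Hence $Q(\hat F)\lesssim\eta$.

\underline{Part (ii), step 2: inversion.} Let $\phi=\hat F\circ G-\id$, so that $\hat F(U)=D+\phi(D)$. By Lemma~\ref{l:diffeo}, $\phi$ is bounded in $H^s$. For large $n$ we have $\omega(L)\le\eta$ and $\eta^{-2/s}\le L$. So $Q(\hat F)\lesssim\eta$ and Lemma~\ref{l:range}(iii) imply (\ref{eq:hyp}). Lemma~\ref{l:stab} and (\ref{eq:interp}) give $\|\phi\|_{C^{|a|}}\le n^{-\theta_s+o(1)}$, where
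\[
 \theta_s=\theta\Big(1-\frac{4d+4}{s}\Big)\frac{s-|a|-d/2}{s+d/2}\ \to\ \theta\qquad\text{as }s\to\infty .
\]
As $\hat F-F_0=\phi\circ F_0$, part (ii) follows from (\ref{eq:reduce}). \qed

\medskip
For Remark~\ref{rem:mismatch}, write $\tau'(r)=\exp(c'r^\varsigma)$. Lemmas \ref{l:range}--\ref{l:coord} still hold, and (\ref{eq:hyp}) holds with $\tau'$. In the proof of Lemma~\ref{l:stab}, define $\lambda$ by $\tau(\lambda)\tau'(\lambda)=1/\eta$ and always take $l_0=-k$. Steps 1 and 2 then hold with $c'/(c_\tau+c')$ in place of $2\theta$. The rest is unchanged.

\subsection{Proof of Theorem~\ref{th:lower}}

It suffices to treat each term of $r_n$ separately. We use two standard bounds \citep[Theorems 2.2 and 2.5]{Tsybakov}. Suppose the targets under $P_0,\ldots,P_J$ are pairwise at least $2r$ apart. Then the minimax probability of an error of at least $r$ has limit inferior at least $1/2$ in either of these cases:
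\begin{itemize}
\item $J=1$ and $n\,\mathrm{KL}(P_1,P_0)\to0$;
\item $J\to\infty$ and $\max_jn\,\mathrm{KL}(P_j,P_0)\le(\log J)/10$.
\end{itemize}

\underline{Step 1: a family of laws.} Let $\kappa=1+c_0\sum_{k\ne0}\tau(|k|)^{-1}e_k$, with $c_0\in(0,1]$ so small that $1/2\le\kappa\le3/2$. This function is real, even and twice continuously differentiable. Convolution with $\kappa$, denoted $T_0$, satisfies
\[
 c_0\|g\|_-\le\|T_0g\|\le\|g\|_-,\qquad\|T_0g-P_LT_0g\|\lesssim\omega(L)\|g\| .
\]

Let $h$ satisfy Assumption~\ref{a:h}, preserve volume, and have $\|h-\id\|_\infty\le1$. Let $\gamma(x,w)$ be a density on $[0,1)^{2d}$ with uniform marginals. Draw $(X^\circ,W)$ from $\gamma$ and put $X=X^\circ+V$. Given $(X^\circ,W)$, the coordinates of $V$ are independent, take the values $\pm4$, and have mean vector
\[
 \mu(W)=W-\int h(x)\gamma(x,W)\,dx\in[-2,2]^d .
\]
Call the resulting law $P_{h,\gamma}$. Since $h(X)=h(X^\circ)+V$, the shock $\xi=h(X)-W$ is bounded and $\E[\xi|W]=0$. Also $D^\circ$ is uniform. So Assumption~\ref{a:data} holds for large $M$, and only Assumption~\ref{a:link} needs checking below.

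Let $P_0$ correspond to $h=\id$ and $\gamma_0(x,w)=\kappa(x-w)$. It has $T=T_0$. Its mean vector $\mu_0$ satisfies $\mu_0-\mu=\int h(\gamma-\gamma_0)\,dx+T_0(h-\id)$. The chain rule for relative entropy and the chi-squared bound give
\begin{equation}\label{eq:KL}
 \mathrm{KL}(P_{h,\gamma},P_0)\lesssim\|\gamma-\gamma_0\|^2+\|h-\id\|_-^2 .
\end{equation}

\underline{Step 2: local rotations.} Let $\chi\ne0$ be a smooth radial function supported in the unit ball whose moments vanish up to order $\lceil\varsigma\rceil+1$. A high power of the Laplacian applied to a radial bump will do. Let $\mathcal R(u)$ be rotation of the first two coordinates by the angle $u$, and put $\Phi_\alpha(y)=\mathcal R(\alpha\chi(y))y-y$. For a center $z$ and a small radius $b$, define
\[
 h(x)=x+b\,\Phi_\alpha\big((x-z)/b\big),
\]
with the perturbation extended periodically. This map rotates each sphere about $z$. So it preserves volume, and its inverse is obtained by changing the sign of $\alpha$.

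As $\alpha\to0$, $\Phi_\alpha=\alpha\Psi+O(\alpha^2)$ in every $C^r$, where $\Psi(y)=\chi(y)(-y_2,y_1,0,\ldots,0)$. Both $\Phi_\alpha$ and $\Psi$ are odd. Since $\Psi$ is nonzero with compact support, $\partial^a\Psi\not\equiv0$. Take $J\asymp b^{-d}$ centers with disjoint balls. The corresponding functions $\partial^ah$, together with $\partial^a\id$, are pairwise separated in sup-norm by a multiple of $\alpha b^{1-|a|}$.

\underline{Step 3: the regression term.} Take $b=(\log n/n)^{1/(2p+d)}$, $\alpha=c_1b^{p-1}$ and $\gamma(x,w)=\kappa(h(x)-w)$. Then $\|h-\id\|_{C^p}\lesssim c_1$ and $\nabla h\to I$. Moreover $T=T_0$, so $P_{h,\gamma}\in\PP$. By (\ref{eq:KL}),
\[
 n\,\mathrm{KL}(P_{h,\gamma},P_0)\lesssim n\|h-\id\|^2\lesssim c_1^2\log n .
\]
For small $c_1$ this gives a lower bound of order $b^{p-|a|}=\rho_{n,a}$ in both regimes.

\underline{Step 4: the mild term.} Take $b=(\log n/n)^{1/(4\varsigma)}$, $\alpha=c_1b^{\varsigma-d/2-1}$ and $\gamma=\gamma_0$. Then $\|h-\id\|_{H^\varsigma}\lesssim c_1$ and $\nabla h\to I$, so $h$ is $\varsigma$-regular and satisfies Assumption~\ref{a:h}. Now $Tg=T_0(g\circ h)$. Volume preservation gives $\int(g\circ h)v=\int g\,(v\circ h^{-1})$. By duality and Lemma~\ref{l:diffeo}, $\|g\circ h\|_-\asymp\|g\|_-$. Hence $P_{h,\gamma}\in\PP$.

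The Fourier transform of $\Psi$ at $u$ is $O(\min\{|u|^\varsigma,1\})$. So the part of $h-\id$ that comes from $\alpha\Psi$ has squared $\|\cdot\|_-$ norm of order at most
\[
 \alpha^2b^{2+2d}\sum_k(1+|k|)^{-2\varsigma}\min\{|bk|^{2\varsigma},1\}\lesssim\alpha^2b^{2+d+2\varsigma}=c_1^2b^{4\varsigma}.
\]
The remainder is odd about $z$, is $O(\alpha^2b)$, and is supported on a ball of radius $b$. Its integral against $v$ is therefore $O(\alpha^2b^{d+2}\|v\|_{C^1})=O(c_1^2b^{2\varsigma}\|v\|_+)$. By (\ref{eq:KL}), $n\,\mathrm{KL}(P_{h,\gamma},P_0)\lesssim c_1^2\log n$. For small $c_1$ this gives a lower bound of order $b^{\varsigma-d/2-|a|}$.

\underline{Step 5: the severe term.} Let $k_0=(j,\ldots,j)$ and $\lambda=|k_0|$, where $j$ is the smallest positive integer with $\tau(\lambda)^\beta\ge n^{1/2+\varepsilon}$. Put
\[
 \alpha=\lambda^{-2}\tau(\lambda)^{1-\beta},\qquad\phi(x)=\alpha\cos(2\pi k_0\cdot x)(\iota_1-\iota_2),\qquad h=\id+\phi .
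\]
As $k_0\cdot(\iota_1-\iota_2)=0$, the field $\phi$ is divergence free, $h$ preserves volume, and $h^{-1}=\id-\phi$. Also $\|\phi\|_{C^p}\to0$. Define $\gamma(x,w)=\bar\gamma(h(x),w)$, where
\[
 \bar\gamma(y,w)=\kappa(y-w)-P_{2\lambda}\big[\phi\cdot\nabla\kappa(\cdot-w)\big](y).
\]
The subtracted term integrates to zero in each of $y$ and $w$. It is $O(\alpha)$ uniformly, because $\nabla\kappa$ has absolutely summable Fourier coefficients. So $\gamma$ is a density with uniform marginals, and $\bar\gamma$ is the density of $(D^\circ,W)$.

Integration by parts gives $Tg=T_0(g+\phi\cdot\nabla P_{2\lambda}g)$. Multiplication by $\phi$ shifts frequencies by $\pm k_0$. By subadditivity of $r^\varsigma$ if $\varsigma\le1$, and by convexity if $\varsigma>1$,
\[
 \sup_{0\le r\le2\lambda}\frac{\tau(r)}{\tau(\max\{r-\lambda,0\})}=\tau(\lambda)^{\beta-1}.
\]
Hence $g\mapsto\phi\cdot\nabla P_{2\lambda}g$ has operator norm $O(\alpha\lambda\tau(\lambda)^{\beta-1})=O(1/\lambda)$ for both $\|\cdot\|_-$ and $\|\cdot\|$. So Assumption~\ref{a:link} holds and $P_{h,\gamma}\in\PP$ for large $n$.

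To bound the divergence, change variables to $y=h(x)$ and expand $\kappa(y-\phi(y)-w)$ to first order. Frequencies of $\phi\cdot\nabla\kappa(\cdot-w)$ above $2\lambda$ come only from frequencies of $\kappa$ above $\lambda$. Therefore
\[
 \|\gamma-\gamma_0\|\lesssim\alpha^2+\alpha\|\nabla\kappa-P_\lambda\nabla\kappa\|\le\tau(\lambda)^{-\beta+o(1)},
\]
where we used $2(\beta-1)\ge\beta$. Also $\|\phi\|_-\lesssim\alpha/\tau(\lambda)\le\tau(\lambda)^{-\beta}$. By (\ref{eq:KL}), $n\,\mathrm{KL}(P_{h,\gamma},P_0)\to0$. Finally, for large $n$,
\[
 \|\partial^a\phi\|_\infty\ge\alpha=n^{-(1+2\varepsilon)\theta+o(1)}\ge2n^{-\theta-\varepsilon},
\]
because $2\theta<1$. This completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:ext}}

Use three independent samples and write $m_q=\E[q(W)|X=\cdot\,]$. By Assumption~\ref{a:ext}(ii) and (iii), $\|m_q\|_{C^p}\lesssim\|q\|$. Let $s$ be a large integer. Let $B$ be a Lebesgue-orthonormal basis of the polynomials in $w$ of degree at most $n^{1/s}$ in each coordinate. Its length is $K\asymp n^{d_w/s}$. Every $q$ in its span satisfies $\|q\|_\infty\lesssim K\|q\|\lesssim n^{1/5}\|q\|$ and $\E[q(W)^2|X]\lesssim\|q\|^2$, so Lemma~\ref{l:reg} applies. By Jackson's theorem and Assumption~\ref{a:ext}(iii),
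\begin{equation}\label{eq:jackson}
 \E[g(X)|W=\cdot\,]\ \text{ lies within }O(\|g\|/n)\text{ of the span of }B .
\end{equation}

On the first sample, let $\tilde m_q$ be the fit of $q(W)$ on $X$ with $b^d\asymp\delta_n$. It is linear in $q$. On the second, let $\hat q$ minimize $|\E_n[B(W)(Y-\tilde m_q(X))]|$ over $q$ in the span of $B$ with $\|q\|\le M^2$. On the third, fit $\hat q(W)$ on $X$ with $b\asymp\delta_n^{2/(2p+d)}$. Let $\hat h$ be a function closest to this fit in sup-norm within a fixed $C^p$ ball that contains every $m_q$ with $\|q\|\le M^2$. By Lemma~\ref{l:reg}(i) and (\ref{eq:interp}), $\|\partial^a(\hat h-m_{\hat q})\|_\infty\lesssim\rho_{n,a}$ wpa1. It remains to bound $v=m_{\hat q}-h_0$.

Apply Lemma~\ref{l:reg} to each element of $B$, with test functions of the form $m_q$. Then apply Markov's inequality to the $O(K^2)$ sample moments in the criterion. This shows that wpa1, uniformly over the feasible $q$,
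\[
 \big|\E_n[B(W)(Y-\tilde m_q(X))]-\E[B(W)(h_0-m_q)(X)]\big|\lesssim K\delta_n .
\]
The $L^2(W)$ projection $q_1$ of $q_0$ onto the span of $B$ is feasible. By (\ref{eq:jackson}) and duality, $\|m_{q_1}-h_0\|\lesssim1/n$. Hence $|\E[B(W)v(X)]|\lesssim K\delta_n$, and (\ref{eq:jackson}) gives $\|\E[v(X)|W=\cdot\,]\|\lesssim K\delta_n$. Since $v=m_{\hat q-q_0}$,
\[
 \E[v(X)^2]=\E[(\hat q-q_0)(W)\,v(X)]\lesssim K\delta_n .
\]

Write $v=\bar v\circ H$ with $\|\bar v\|_{C^s}\lesssim1$. As $H$ is bi-Lipschitz, its range fills a fixed fraction of every ball of radius $r\le1$ centered at a point $y$ of the range. By the Remez inequality, the supremum of a polynomial of fixed degree over a ball is at most a constant times its root mean square over any subset filling a fixed fraction of the ball. Applied to the Taylor polynomial of $\bar v$ at $y$, this gives
\[
 |\partial^{a'}\bar v(y)|\lesssim r^{-|a'|}\big(r^{-d/2}\|v\|+r^s\big),\qquad|a'|<p .
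\]
Take $r=n^{-1/s}$. For $s$ large enough the right side is $O(n^{-1/4+\varepsilon})$. The chain rule gives the same bound for $\partial^av$. \qed

\end{document}
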